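# A Short Proof of the Bias Bounds for Variational Estimates of the Score Function and Its Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the bias bounds of Bao et al. (2021) for variational estimates of the *score function* and its parameter gradient in energy-based latent variable models (EBLVMs). The true gradient and the mean of its estimate turn out to be expectations of the same function, one under the true posterior and the other under the variational posterior. The bounds by the square roots of the KL divergence and the Fisher divergence then follow from the Cauchy–Schwarz inequality, and no covariance has to be derived or compared. All four original theorems are recovered. The KL bound for the gradient has a smaller constant, and the Fisher bounds no longer need a decay condition at infinity.

## 1 Introduction

An energy-based latent variable model (EBLVM) specifies a joint density of visible and latent variables up to normalization. Its *score function* is the gradient of the marginal log-density in the visible variables. The normalizing constant disappears from this gradient, which is the basis of training criteria such as *score matching* (Hyvärinen, 2005).

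The score function still involves an integral over the latent posterior. Bao et al. (2021) replace that posterior by a variational one, and obtain an estimate of the score function (*VaES*) and an estimate of its gradient in the model parameters (*VaGES*). Their main theoretical result, stated as four theorems, is that both biases are at most a constant times the square root of the KL divergence or the Fisher divergence between the two posteriors.

Most of the work in their proof concerns VaGES. Its mean contains a covariance, which is nonlinear in the distribution. They therefore derive a matching covariance formula for the true gradient, compare four moments separately, and reassemble the errors, once for each divergence.

In this paper, we remove the nonlinearity before estimating anything. The log-derivative formula for a gradient allows an arbitrary *baseline* (Williams, 1992). If the baseline is the mean of VaES, then the integrand of that formula, averaged under the variational posterior, is exactly the mean of VaGES (see Lemma 1). The bias of VaGES can thus be bounded in the same way as that of VaES (see Theorems 1–4). The proofs are complete and quote no result beyond elementary integration theory. Sec. 3 compares them with the original ones.

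## 2 Method

Consider an EBLVM $p_\theta(v,h)=\tilde p_\theta(v,h)/\mathcal Z(\theta)$ with $\tilde p_\theta=e^{-\mathcal E_\theta}$. Integrals over the latent variable $h$ are taken with respect to a base measure $\mu$, so $h$ may be discrete or continuous. We fix $(v,\theta,\phi)$ and write $p=p_\theta(\cdot\,|v)$ for the true posterior and $q=q_\phi(\cdot\,|v)$ for the variational posterior. We use three functions of $h$:

$$
a=\nabla_v\log\tilde p_\theta(v,h),\qquad b=\nabla_\theta\log\tilde p_\theta(v,h),\qquad H=\frac{\partial a}{\partial\theta}.
$$

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, so $\|xy^\top\|=\|x\|\|y\|$. We also write

$$
\Delta f=\mathbb E_qf-\mathbb E_pf,\qquad \|f\|_q=\big(\mathbb E_q\|f\|^2\big)^{1/2},
$$

and define $\|f\|_p$ in the same way.

We keep the conventions implicit in Bao et al. (2021). Derivatives in $v$ and $\theta$ pass under integrals over $h$. The functions involved are integrable under $p$ and $q$: this means $a$ for VaES, and also $b$, $ab^\top$ and $H$ for VaGES. A bound by an infinite divergence is vacuous.

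### 2.1 One Integrand for the Estimate and Its Target

Draw $h_1,\dots,h_L$ independently from $q$, and let $a^{(i)},b^{(i)},H^{(i)}$ be the values at $h_i$. The estimates of $\nabla_v\log p_\theta(v)$ and of its derivative in $\theta$ are

$$
\mathrm{VaES}=\bar a=\frac1L\sum_{i=1}^La^{(i)},\qquad
\mathrm{VaGES}=\frac1L\sum_{i=1}^LH^{(i)}+\frac1{L-1}\sum_{i=1}^L\big(a^{(i)}-\bar a\big)b^{(i)\top},
$$

where VaGES requires $L\ge2$. Equivalently,

$$
\mathrm{VaGES}=\frac1L\sum_{i=1}^L\Big[H^{(i)}+\Big(a^{(i)}-\frac1{L-1}\sum_{j\ne i}a^{(j)}\Big)b^{(i)\top}\Big].\tag{1}
$$

The bias of an estimate is its mean minus its target. To compute it, we center $a$ under the *variational* posterior and $b$ under the *true* posterior:

$$
\alpha=\mathbb E_qa,\qquad\beta=\mathbb E_pb,\qquad F=H+(a-\alpha)(b-\beta)^\top.\tag{2}
$$

**Lemma 1.** *(Bias identity, proof in Appendix A)*

$$
\mathrm{Bias}(\mathrm{VaES})=\Delta a,\qquad \mathrm{Bias}(\mathrm{VaGES})=\Delta F.
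$$

### 2.2 Bounding the Bias

By Lemma 1, each theorem only has to compare the means of one function under $p$ and $q$. We number the theorems as Bao et al. (2021) do, and begin with the KL divergence $\mathcal D_{KL}(q\|p)=\mathbb E_q\log(q/p)$.

**Theorem 1.** *(VaES, KL, proof in Appendix B) If $\|a\|\le A$ for all $v,h,\theta$, then for all $v,\theta,\phi$,*

$$
\|\mathrm{Bias}(\mathrm{VaES})\|\le A\sqrt{2\mathcal D_{KL}(q\|p)}.
$$

**Theorem 2.** *(VaGES, KL, proof in Appendix B) If $\|a\|\le A$, $\|b\|\le B$ and $\|H\|\le C$ for all $v,h,\theta$, then for all $v,\theta,\phi$,*

$$
\|\mathrm{Bias}(\mathrm{VaGES})\|\le (C+2AB)\sqrt{2\mathcal D_{KL}(q\|p)}.
$$

**Remark:** In these two theorems the conventions on integrability and differentiation hold automatically. Bounded log-derivatives make $\tilde p_\theta(v,h)$ change by a factor that is bounded uniformly in $h$ under small perturbations, so dominated convergence applies.

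For the Fisher divergence, let $p$ and $q$ be $C^1$ densities on $\mathbb R^n$, and set

$$
u=\nabla_h\log(q/p),\qquad \mathcal D_F(q\|p)=\tfrac12\|u\|_q^2 .
$$

At any zero of $q$ we have $\nabla_hq=0$, and we put $u=0$ there.

**Definition 1.** (Ley & Swan, 2013; Bao et al., 2021) Let $f$ be a vector- or matrix-valued function of $h$ with entries $f_k$. For each entry, fix a field $g_{f_k}:\mathbb R^n\to\mathbb R^n$ that solves the *Stein equation*

$$
\operatorname{div}g_{f_k}+g_{f_k}^\top\nabla_h\log p=f_k-\mathbb E_pf_k,\tag{3}
$$

either as a $C^1$ field or in the weak sense. The *Stein factor* of $f$ for these solutions is $\kappa_f=\big(\sum_k\|g_{f_k}\|_q^2\big)^{1/2}$.

**Theorem 3.** *(VaES, Fisher, proof in Appendix C) If $\kappa_a\le K$ for all $v,\theta,\phi$, then*

$$
\|\mathrm{Bias}(\mathrm{VaES})\|\le K\sqrt{2\mathcal D_F(q\|p)}.
$$

**Theorem 4.** *(VaGES, Fisher, proof in Appendix C) If $\kappa_a,\kappa_b,\kappa_{ab^\top},\kappa_H\le K$ for all $v,\theta,\phi$, and $\|a\|\le A$, $\|b\|\le B$ for all $v,h,\theta$, then*

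$$
\|\mathrm{Bias}(\mathrm{VaGES})\|\le (2+A+B)K\sqrt{2\mathcal D_F(q\|p)}.
$$

**Remark:** The original Theorems 3 and 4 also assume the *Stein regular condition*, namely that $qg\to0$ at infinity for each solution $g$ involved. We do not use it.

## 3 Comparison with the Original Proof

**Structure.** The only earlier proof of these four theorems that we know is in Appendices A, C and D of Bao et al. (2021). The two arguments compare as follows.

| Step | Bao et al. (2021) | This paper |
|---|---|---|
| Gradient of the score function | Differentiate a zero-mean identity, turn a cross term into a covariance through seven equalities, and substitute back | One product rule, Eq. (4) |
| Functions whose means are compared for VaGES | Four: $a$, $b$, $ab^\top$, $H$ | One: $F$ |
| Rest of each VaGES theorem | Three chains of inequalities, for the product of means, the covariance and the total | A bound on the size of $F$ |
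| Supporting results | The covariance decomposition and five lemmas, with Pinsker's inequality quoted | Three lemmas, all proved |

Expanding $\Delta F$ gives back the four error terms of the original argument. The saving comes from obtaining their sum directly from the product rule, in a form that serves both divergences.

**Constants.** If the bounds $A,B,C$ are tracked separately through the original proof of Theorem 2, the factor in front of $\sqrt{2\mathcal D_{KL}}$ is $C+3AB$. Keeping $F$ in factored form gives $C+2AB$.

**Integration by parts.** Lemma 3 of Bao et al. (2021) concludes that $\int\operatorname{div}(qg)=0$ from $qg\to0$ alone. This can fail when $n\ge2$. For example, on $\mathbb R^2$ take $q$ Gaussian and $qg=h/(1+\|h\|^2)$. This field tends to zero, but its divergence $2/(1+\|h\|^2)^2$ has integral $2\pi$. Their theorems remain true, because a finite Stein factor makes $qg$ integrable. Appendix C uses this integrability in place of decay.

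## 4 Related Work

**Derivatives of marginal densities.** The estimates and the four bounds are due to Bao et al. (2021), who credit the posterior formula for the score function to Vértes & Sahani (2016). Formulas of this kind for first and second derivatives are classical in missing-data problems (Louis, 1982).

**Baselines and covariances.** Baselines are a standard tool for reducing variance (Williams, 1992), and Eq. (1) has the leave-one-out form of Salimans & Knowles (2014) and Kool et al. (2019). It is also well known that a covariance needs only one of its factors centered. For the links between centering, baselines and gradient estimation, see Grover et al. (2018), Masrani et al. (2019) and Han & Hu (2026). Our contribution is to center the two factors under different distributions, as in Eq. (2), so that the bias of VaGES becomes a single difference of means.

**Comparing moments through divergences.** Neither of the two comparison inequalities we use is new. Lemma 2 is the proof of Pinsker's inequality that goes back to Kemperman (1969), with a test function kept inside the integral (see also Pollard, 2002; Tsybakov, 2009). Lemma 3 is the inequality of Ley & Swan (2013, Theorem 3.1), in the multivariate form used by Bao et al. (2021). We justify it by a standard cutoff argument (cf. Gaffney, 1954). Huggins et al. (2018) and Del Moral (2025) bound errors in means and covariances through Wasserstein distances. Their passage to a divergence uses convexity assumptions or transport inequalities, which are not assumed here.

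## 5 Conclusion

With the mean of VaES as a baseline, the gradient of the score function and the mean of VaGES are expectations of one function under the two posteriors. This identity replaces the covariance decomposition and the term-by-term error analysis. Together with two applications of the Cauchy–Schwarz inequality, it yields all four bias bounds.

## A Proof of the Bias Identity

*Proof of Lemma 1.* Let $z=\int\tilde p_\theta(v,h)\,d\mu$, so that $p_\theta(v)=z/\mathcal Z(\theta)$ and $p=\tilde p_\theta/z$. Then

$$
\nabla_v\log p_\theta(v)=\nabla_vz/z=\mathbb E_pa.
$$

Since VaES has mean $\mathbb E_qa$, its bias is $\Delta a$.

In the same way $\nabla_\theta z/z=\beta$, and hence $\nabla_\theta p=(b-\beta)p$. For every constant vector $c$, the product rule gives

$$
\frac{\partial\nabla_v\log p_\theta(v)}{\partial\theta}
=\frac{\partial}{\partial\theta}\int(a-c)\,p\,d\mu
=\mathbb E_p\big[H+(a-c)(b-\beta)^\top\big].\tag{4}
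$$

Taking $c=\alpha$ after differentiating shows that the target of VaGES is $\mathbb E_pF$.

In Eq. (1), the average over $j\ne i$ is independent of $h_i$ and has mean $\alpha$. Therefore

$$
\mathbb E[\mathrm{VaGES}]=\mathbb E_q\big[H+(a-\alpha)b^\top\big]=\mathbb E_qF,
$$

where the last step uses $\mathbb E_q[a-\alpha]=0$. ∎

## B Proof of Theorem 1 and Theorem 2

**Lemma 2.** *If $\|f\|_p\le M$ and $\|f\|_q\le M$, then $\|\Delta f\|\le M\sqrt{2\mathcal D_{KL}(q\|p)}$.*

*Proof.* We may assume the divergence is finite, so $q$ has a density with respect to $\mu$. Put $r=(2p+q)/3>0$. At each $h$,

$$
q\log\frac qp-q+p=\frac{(q-p)^2}{2}\int_0^1\frac{2(1-t)\,dt}{p+t(q-p)}\ \ge\ \frac{(q-p)^2}{2r}.
$$

The equality is Taylor's formula for $x\log x$ at $x=p$, and it also holds when $q=0$. The inequality is Jensen's, since the density $2(1-t)$ on $[0,1]$ has mean $1/3$. The left side integrates to $\mathcal D_{KL}(q\|p)$. By Cauchy–Schwarz,

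$$
\|\Delta f\|^2\le\int\|f\|^2r\,d\mu\int\frac{(q-p)^2}{r}\,d\mu\le 2M^2\,\mathcal D_{KL}(q\|p).\qquad∎
$$

*Proof of Theorem 1.* Apply Lemma 1, and Lemma 2 with $f=a$ and $M=A$. ∎

*Proof of Theorem 2.* Pointwise, $\|a-\alpha\|\le2A$ and $\|b-\beta\|\le2B$. Subtracting the mean does not increase a second moment, so $\|a-\alpha\|_q\le A$ and $\|b-\beta\|_p\le B$. Hence

$$
\|F\|_q\le C+A\cdot2B,\qquad\|F\|_p\le C+2A\cdot B.
$$

Apply Lemma 1, and Lemma 2 with $f=F$ and $M=C+2AB$. ∎

## C Proof of Theorem 3 and Theorem 4

**Lemma 3.** *If $f$ is integrable under $p$ and $q$ and $\kappa_f<\infty$, then $\|\Delta f\|\le\kappa_f\sqrt{2\mathcal D_F(q\|p)}$.*

*Proof.* We may assume $\|u\|_q<\infty$. Fix an entry $f_k$ and write $g=g_{f_k}$. The product rule and Eq. (3) give

$$
\operatorname{div}(qg)=q\,\big(f_k-\mathbb E_pf_k+g^\top u\big).\tag{5}
$$

Since $g,u\in L^2(q)$, both $qg$ and the right side of Eq. (5) are integrable. Let $\chi$ be smooth and compactly supported, with $\chi(0)=1$. Integration by parts gives

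$$
\Big|\int\chi(h/R)\operatorname{div}(qg)\,dh\Big|\le\frac{\sup\|\nabla\chi\|}{R}\,\mathbb E_q\|g\|.
$$

Letting $R\to\infty$, dominated convergence shows that Eq. (5) integrates to zero. Thus

$$
|\Delta f_k|=\big|\mathbb E_q[g^\top u]\big|\le\|g\|_q\|u\|_q .
$$

Square and sum over $k$. ∎

*Proof of Theorem 3.* Apply Lemma 1, and Lemma 3 with $f=a$. ∎

*Proof of Theorem 4.* Eq. (3) is linear, and its right side is unchanged when a constant is added to $f_k$. So the Stein equation for the entry $F_{ij}=H_{ij}+(a_i-\alpha_i)(b_j-\beta_j)$ is solved by

$$
g_{F_{ij}}=g_{H_{ij}}+g_{a_ib_j}-\alpha_i\,g_{b_j}-\beta_j\,g_{a_i}.
$$

For these solutions, the triangle inequality gives

$$
\kappa_F\le\kappa_H+\kappa_{ab^\top}+\|\alpha\|\kappa_b+\|\beta\|\kappa_a\le(2+A+B)K.
$$

Apply Lemma 1, and Lemma 3 with $f=F$. ∎
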